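\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\LLLL}{\mathfrak{L}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Null-forms of ellipsoid systems ($n\neq3$) and of hyperboloid systems ($n\geq9$) are generically determined by their symmetries alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

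\begin{document}
\maketitle

\begin{abstract}
We consider control-affine systems, with any number of controls and at most $2n-1$ states, whose Lie algebra of local infinitesimal symmetries is isomorphic to the pseudo-Euclidean algebra $\fe(p,q)$, where $p+q=n\geq2$. We prove that, on an open dense set, such a system is locally feedback equivalent to the null-form describing the constraint $Q(\dot x)=\pm1$ in $\RR^{p,q}$, provided that $Q$ is definite and $n\neq3$, or $n\geq9$, or the control distribution is involutive of corank at most $n$. No transversality or transitivity is assumed. We also remove the transversality assumption, at generic points, for single-input systems with at most $n+1$ states and an almost abelian symmetry algebra of dimension $n+1$. This covers the three conic null-forms. Without involutivity, the characterisation fails for $n=3$, and it fails for paraboloids in every dimension $n\geq3$.
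\end{abstract}

\section{Introduction}

\citet{SR22} studied the symmetries of the three conic null-forms
\[
\Sigma_E:\left\{\begin{aligned}\dot x&=\cos w\\ \dot y&=\sin w\\ \dot w&=u\end{aligned}\right.\qquad
\Sigma_H:\left\{\begin{aligned}\dot x&=\cosh w\\ \dot y&=\sinh w\\ \dot w&=u\end{aligned}\right.\qquad
\Sigma_P:\left\{\begin{aligned}\dot x&=w^2\\ \dot y&=w\\ \dot w&=u.\end{aligned}\right.
\]
Each has a $3$-dimensional symmetry algebra with a $2$-dimensional abelian ideal $I$. Their main theorem says that a single-input system with three states is feedback equivalent to $\Sigma_E$, resp.\ $\Sigma_H$, around $\xi_0$ exactly when its symmetry algebra is $\fe(2,0)$, resp.\ $\fe(1,1)$, and $I$ is transversal to the control distribution $\GGG$, that is,
\begin{equation}\label{eq:T}
I(\xi_0)\oplus\GGG(\xi_0)=T_{\xi_0}\XXX.
\end{equation}
The same holds for $\Sigma_P$ under further pointwise conditions. Condition \eqref{eq:T} provides the coordinates in which their proof is carried out. It concerns the way the algebra acts, so one may ask how much the abstract algebra determines by itself.

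We study this question in every dimension. Let $V=\RR^n$, $n\geq2$, carry a non-degenerate quadratic form $Q(w)=\langle w,w\rangle$ of signature $(p,q)$. For $\varepsilon=\pm1$ such that $S^\varepsilon=\{Q=\varepsilon\}$ is non-empty, consider on $V\times S^\varepsilon$ the system
\[
\Sigma^\varepsilon_{p,q}:\quad \dot x=w,\qquad \dot w=u,\qquad u\in T_wS^\varepsilon,
\]
which has $2n-1$ states and $n-1$ controls. We call it the \emph{ellipsoid} null-form if $Q$ is definite, and a \emph{hyperboloid} null-form otherwise. For $n=2$ we recover $\Sigma_E$ and $\Sigma_H$.

Our results go beyond the above theorem in three respects. First, transversality becomes a conclusion: once the algebra of local symmetries is that of a conic null-form, \eqref{eq:T} holds on an open dense set. Second, if $Q$ is definite and $n\neq3$, or if $n\geq9$, the abstract algebra $\fe(p,q)$ singles out the systems $\Sigma^\pm_{p,q}$, at generic points, among \emph{all} control-affine systems with at most $2n-1$ states. The number of states, the number of controls, the involutivity of $\GGG$ and the generic transitivity of the symmetries are all deduced. If $\GGG$ is assumed involutive of corank at most $n$, no restriction on $(p,q)$ is needed. Third, we show that the restriction $n\neq3$ is necessary, and that the parabolic statement does not extend to paraboloids without an extra hypothesis.

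The closest earlier results in higher dimensions are due to the same authors. An extension of their theorem to paraboloid systems is given in the thesis \citep{Sch}, as reported in \citep{SR22}. In \citep{SR23}, systems whose dynamics depend on the controls only are characterised through their symmetries, and a normal form is obtained for those admitting a transitive almost abelian algebra. Our method is different: we show that each unwanted way for the algebra to act produces an additional symmetry.

\subsection{Outline of the paper}
The next subsection fixes the notation and collects the algebraic facts that we use. In Section~\ref{sec:main} we compute the symmetries of $\Sigma^\varepsilon_{p,q}$ and give several ways of constructing new symmetries. We then state and prove the main theorem and its single-input counterpart, and finally describe the exceptions. Section~\ref{sec:concl} says what remains open.

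\subsection{Preliminaries}
All objects are $C^\infty$-smooth.

\paragraph{Control-affine systems.}
On a connected manifold $\XXX$ we consider
\[
\Sigma:\quad\dot\xi=f(\xi)+\sum_{i=1}^m g_i(\xi)u_i,
\]
where $\GGG=\mathrm{span}\{g_1,\dots,g_m\}$ has constant rank $m\geq1$. We put $\DDD(\xi)=\GGG(\xi)+\RR f(\xi)$. Two systems are locally feedback equivalent if a local diffeomorphism maps the affine distribution $f+\GGG$ of the first onto that of the second.

\paragraph{Infinitesimal symmetries.}
A vector field $v$ is an infinitesimal symmetry, or briefly a symmetry, if its flow preserves $f+\GGG$. Equivalently, $[v,f]\in\GGG$ and $[v,\GGG]\subset\GGG$. A Lie algebra $\LLLL$ of symmetries is called \emph{the symmetry algebra of $\Sigma$} if every symmetry defined on a non-empty connected open set is the restriction of exactly one element of $\LLLL$. Thus local symmetries are taken into account, as is natural in a local equivalence problem.

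This property survives \emph{shrinking}, by which we mean replacing $\XXX$ by a non-empty connected open subset. To prove that a local statement holds on an open dense set, it therefore suffices to prove it after shrinking. In doing so we assume that the finitely many ranks under consideration are constant. In particular, unique solutions of linear equations with smooth coefficients are smooth.

A map $\sigma:\XXX\to\LLLL$, written $\sigma=\sum\sigma^iv_i$ in a basis of $\LLLL$, defines the vector field $\hat\sigma(\xi)=\sum\sigma^i(\xi)v_i(\xi)$. By the Leibniz rule,
\begin{equation}\label{eq:hat}
\hat\sigma\text{ is a symmetry}\iff \textstyle\sum\diff\sigma^i(\eta)\,v_i(\xi)\in\GGG(\xi)\ \text{ for all $\xi$ and all }\eta\in\DDD(\xi).
\end{equation}

The isotropy algebra $\fl_\xi=\{a\in\LLLL:a(\xi)=0\}$ acts on $T_\xi\XXX$ by $a\cdot\eta(\xi)=[a,\eta](\xi)$. This action maps $\DDD(\xi)$ into $\GGG(\xi)$, and the evaluation $\LLLL\to T_\xi\XXX$ is a map of $\fl_\xi$-modules. Where the orbits of $\LLLL$ have constant dimension, $\fl_\xi$ acts trivially on $T_\xi\XXX/\LLLL(\xi)$.

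\paragraph{Pseudo-Euclidean algebras.}
We regard $\fe(p,q)=\so(V)\ltimes V$ as the algebra of Killing vector fields on $V$. Its nilradical is the ideal $V$ of translations. The \emph{linear part} of an element is its adjoint action on $V$, and we identify $\so(V)$ with $\Lambda^2V$. A subspace is \emph{null} if $Q$ vanishes on it. We need three standard facts.

\begin{itemize}
\item[(F1)] If $P\subset V$ has dimension $j$ and $k=\dim(P\cap P^\perp)$, then the stabiliser of $P$ in $\so(V)$ has codimension $j(n-j)-k(k+1)/2$. Indeed, $A\mapsto\langle A\,\cdot,\cdot\rangle$ maps $\so(V)$ onto the bilinear forms on $P\times P^\perp$ that are skew on $P\cap P^\perp$. For $j\leq n/2$ this codimension is at least
\[
d(j)=j(n-j)-j(j+1)/2,
\]
with equality exactly when $P$ is null.
\item[(F2)] Let a Lie algebra $\fk$ act by affine vector fields on a vector space $W$, and let $\fs\subset\fk$ be a subalgebra. If $\fs$ is semisimple (Whitehead's lemma), or is spanned by an element with invertible linear part, then $\fs$ has a fixed point. Evaluation at that point is a map of $\fs$-modules $\fk\to W$. Hence the point is fixed by $\fk$ if $\Hom_\fs(\fk,W)=0$.
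\item[(F3)] A simple real Lie algebra of dimension greater than $8$ has no proper subalgebra of codimension at most $2$. This follows from Lie's classification of Lie algebras of vector fields on the line and the plane; see \citep{GKO}.
\end{itemize}

When $\LLLL$ is identified with $\fe(p,q)$, it acts both on $\XXX$ and on $V$. A map $x:\XXX\to V$ is \emph{equivariant} if it intertwines these actions. It is then a submersion, and $\diff x:T_\xi\XXX\to V$ is a map of $\fl_\xi$-modules. Since the flows of $\LLLL$ preserve $\Sigma$, any point or affine subspace of $V$ that is uniquely determined by $\Sigma$, $\LLLL$ and $\xi$ depends equivariantly on $\xi$.

\section{Main results}\label{sec:main}

\begin{lemma}[Symmetries of $\Sigma^\varepsilon_{p,q}$]\label{lem:model}
The symmetry algebra of $\Sigma^\varepsilon_{p,q}$ consists of the fields $(Ax+b)\partial_x+Aw\,\partial_w$, with $A\in\so(V)$ and $b\in V$. It is isomorphic to $\fe(p,q)$, and its nilradical $I$ satisfies \eqref{eq:T} everywhere.
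\end{lemma}

\begin{proof}
A field $v$ preserves $\GGG=\ker\diff x$ if and only if, locally, $v(x)=h(x)$ for some map $h$. Then $[v,f]\in\GGG$ means $v(w)=h'(x)w$. Tangency to $S^\varepsilon$ gives $\langle w,h'(x)w\rangle=0$ on an open piece of $S^\varepsilon$, hence on an open cone. So $h'(x)\in\so(V)$ for all $x$, that is, $h$ is a Killing field.
\end{proof}

The next two lemmas hold for any system with a finite-dimensional symmetry algebra. Items (i) and (ii) below are familiar for distributions; see \citep{Kr11}. Item (iii) adapts the formula for a contact vector field in terms of its generating function, and is close in spirit to the criteria for infinite type in \citep{DR}.

\begin{lemma}\label{lem:finite}
Let $\Sigma$ have symmetry algebra $\LLLL$, with $0<\dim\LLLL<\infty$.
\begin{itemize}
\item[(i)] No non-zero element of $\LLLL$ is tangent to $\GGG$ on a non-empty open set.
\item[(ii)] A locally defined function $h$ with $\diff h(\DDD)=0$ is locally constant.
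\item[(iii)] Any two linearly independent elements of $\LLLL$ are pointwise independent modulo $\GGG$ on an open dense set.
\end{itemize}
\end{lemma}

\begin{proof}
In each case a failure gives, by \eqref{eq:hat}, an infinite-dimensional space of local symmetries. For (i), multiply the element by an arbitrary function. For (ii), take $\chi(h)v$, where $0\neq v\in\LLLL$ and $\chi$ is arbitrary. For (iii), suppose that $v_1,v_2$ are dependent modulo $\GGG$ on an open set. By (i), after shrinking, $v_1\notin\GGG$ and $v_2=\lambda v_1$ modulo $\GGG$, with $\diff\lambda\neq0$. For an arbitrary function $\chi$ put
\[
\sigma=\bigl(\chi(\lambda)-\lambda\chi'(\lambda)\bigr)v_1+\chi'(\lambda)v_2 .
\]
Then $\diff\sigma=\chi''(\lambda)(v_2-\lambda v_1)\diff\lambda$. So $\hat\sigma$ is a symmetry, and it equals $\chi(\lambda)v_1$ modulo $\GGG$.
\end{proof}

Given an abelian ideal $I\subset\LLLL$ of dimension $n\geq2$, we set
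\[
N_\xi=\{v\in I:v(\xi)=0\}\ \subset\ K_\xi=\{v\in I:v(\xi)\in\GGG(\xi)\}.
\]
After shrinking, their codimensions in $I$ are constant. We denote them by $r=\codim N$ and $s=\codim K$.

\begin{lemma}\label{lem:NK}
Under the assumptions of Lemma~\ref{lem:finite}, the following hold.
\begin{itemize}
\item[(i)] We have $s\geq2$, and $\diff\sigma(\DDD)\subset K$ for every section $\sigma$ of $N$.
\item[(ii)] If $K\neq0$, the differential of $\xi\mapsto K_\xi$ does not vanish on $\DDD$ over any non-empty open set. In particular, $s<r$.
\item[(iii)] Suppose that $\LLLL$ acts on $I$ by traceless maps. Then there is no locally defined map $x:\XXX\to I$ such that $\diff x(\DDD)\subset K$ and $\diff x(v)-v\in N$ for all $v\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use Lemma~\ref{lem:finite}(iii), and apply \eqref{eq:hat} to $\hat\sigma=0$.

(ii) Otherwise $K$ is locally constant by Lemma~\ref{lem:finite}(ii), against Lemma~\ref{lem:finite}(i). If $N=K$, the differential vanishes on $\DDD$ by (i).

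(iii) By \eqref{eq:hat}, $\hat x$ would be a symmetry, and $[v,\hat x]=v$ for all $v\in I$. Its action on $I$ would not be traceless.
\end{proof}

The last lemma recognises the null-form once $\GGG$ is known to be involutive and transversal to $I$. It plays the role of the computation made for $n=2$ in \citep{SR22}.

\begin{lemma}\label{lem:recognise}
Let $\Sigma$ have symmetry algebra $\LLLL=\fe(p,q)$, let $I=V$, and let $\dim\XXX\leq2n-1$. Suppose that $\GGG$ is involutive of corank $n$ and that $K=0$. Define $w:\XXX\to V$ by $f=\hat w$ modulo $\GGG$. Then $Q(w)$ is a non-zero constant and, around every point, $\Sigma$ is locally feedback equivalent to $\Sigma^\varepsilon_{p,q}$, where $\varepsilon$ is the sign of that constant.
\end{lemma}

\begin{proof}
The ideal $I$ projects to a commuting frame on the local leaf space of $\GGG$. Rectifying it gives a local submersion $x:\XXX\to V$ with $\ker\diff x=\GGG$ and $\diff x(v)=v$ for $v\in I$. Thus $w=\diff x(f)$. By the commutation relations, $\LLLL$ projects onto the algebra of Killing fields of $V$. If $a\in\LLLL$ projects to $(Ax+b)\partial_x$, then $[a,f]\in\GGG$ gives $a(w)=Aw$.

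By Lemma~\ref{lem:finite}(ii), the set $\{w\neq0\}$ is dense. Let $\xi$ belong to it. The orbit of $(x(\xi),w(\xi))$ in $V\times V$ is an open piece of a hypersurface $\{Q(w)=c\}$, and so has dimension $2n-1$. Hence $\dim\XXX=2n-1$, the algebra $\LLLL$ is transitive near $\xi$, and $(x,w)$ is a local diffeomorphism onto that hypersurface. It maps $\Sigma$ to the system $\dot x=w$, $\dot w=u$. If $c=0$, then $x\partial_x+w\partial_w$ is an additional symmetry. So $c\neq0$, and rescaling $(x,w)$ gives $\Sigma^\varepsilon_{p,q}$.

Finally, the differential of $Q(w)$ vanishes on a dense set, so $Q(w)$ is a non-zero constant on $\XXX$. Therefore $w$ vanishes nowhere.
\end{proof}

We can now state the main result.

\begin{theorem}[$\Sigma^\pm_{p,q}$ are characterised by $\fe(p,q)$]\label{thm:main}
Let $n=p+q\geq2$. Let $\Sigma$ be a control-affine system, with any number $m$ of controls, on a manifold $\XXX$ of dimension at most $2n-1$. Suppose that $\Sigma$ has symmetry algebra $\LLLL\cong\fe(p,q)$, with nilradical $I$, and that one of the following holds:
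\begin{itemize}
\item[(a)] $pq=0$ and $n\neq3$;
\item[(b)] $n\geq9$;
\item[(c)] $\GGG$ is involutive of corank at most $n$ (this is automatic if $n=2$).
\end{itemize}
Then $\dim\XXX=2n-1$, $m=n-1$, the distribution $\GGG$ is involutive, and \eqref{eq:T} holds on an open dense set. Moreover, $\Sigma$ is locally feedback equivalent around $\xi_0$ to $\Sigma^+_{p,q}$ or $\Sigma^-_{p,q}$ if and only if \eqref{eq:T} holds at $\xi_0$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:model}, the algebra cannot detect the sign $\varepsilon$. The open dense set need not be all of $\XXX$. For example, the system $\dot z=z^2e^{iw}$, $\dot w=u$ on $\mathbb{C}\times\RR$ is mapped to $\Sigma_E$, away from $z=0$, by $z\mapsto-1/z$. Its three symmetries extend smoothly to $z=0$, where $I$ vanishes.
\end{remark}

\begin{proof}
Identify $\LLLL$ with $\fe(p,q)$ and $I$ with $V$. Steps 1--5 show that the assumptions of Lemma~\ref{lem:recognise} hold after shrinking. Step~1 treats (c), and Steps 2--5 treat (a) and (b). If $n=2$, then $s\geq2$ forces $\dim\XXX=3$ and $m=1$, so that (c) holds. Hence $n\geq4$ in Steps 2--5. We put $F=K^\perp$ and $E=N^\perp$, so that $F\subset E$, $\dim F=s$ and $\dim E=r$.

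\medskip\noindent\emph{Step 1: the involutive case.}
Let $\pi:\XXX\to M$ be the projection onto the local leaf space of $\GGG$, so $\dim M\leq n$. The algebra $\LLLL$ acts on $M$. The isotropy algebra $\mathfrak{m}$ of $\pi(\xi)$ meets $V$ in $K_\xi$, and its linear parts preserve $K_\xi$. With $k=\dim(K\cap F)$, (F1) gives
\begin{equation}\label{eq:inv}
s+s(n-s)-k(k+1)/2\ \leq\ \codim\mathfrak{m}\ \leq\ \dim M\ \leq\ n.
\end{equation}
If $K=0$, then $\dim M=n$ and we are done. Suppose that $K\neq0$. Then $2\leq s\leq n-1$ and $(s-1)(n-s)\leq k(k+1)/2$, where $k\leq\min(s,n-s)$. This forces $1\leq k\leq3$ and leaves
\[
(n,s,k)=(3,2,1),\quad(4,2,2),\quad(5,2,2),\quad(6,3,3).
\]

In the first two cases $K$ is a null line in dimension $3$ or a null plane in dimension $4$. Such subspaces form a $1$-dimensional manifold, with a local parametrisation $K(t)$. The velocity $K'(t)\in\Hom(K,V/K)$ is injective: it is a non-zero map on a line, or a non-zero skew form on a plane. By Lemma~\ref{lem:NK}(ii) we may assume that $t$, as a function on $\XXX$, satisfies $\diff t\neq0$. Every curve $\sigma(t)\in V$ with $\sigma'(t)\in K(t)$ gives a symmetry by \eqref{eq:hat}. If $\hat\sigma=0$, then $\sigma(t)\in K(t)$, so $\sigma(t)\in\ker K'(t)=0$. Thus there are infinitely many independent symmetries, a contradiction.

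In the last two cases $F$ is null and \eqref{eq:inv} is a chain of equalities. So $\LLLL$ is transitive on $M$, and $\mathfrak{m}/K$ is the whole stabiliser $\fp$ of $F$. Write $V=V_1\oplus V_0\oplus V_{-1}$, where $V_1=F$, the null space $V_{-1}$ is dual to $V_1$, and $V_0$ is orthogonal to both. The element of $\fp$ acting by $j$ on $V_j$ has non-negative eigenvalues on $\fp$ and acts by $-1$ on $V/K$. By (F2), $\mathfrak{m}$ has a fixed point in $V/K$, so $\mathfrak{m}=\fp\ltimes K$ for a suitable origin. Hence $M$ is locally the space of affine subspaces of $V$ whose direction is the orthogonal of a null $s$-plane. The dilations of $V$ act on this space. Their generator $\delta$ satisfies $[v,\delta]=v$ for $v\in V$.

We claim that the lift of $\delta$ to $TM$ is tangent to the orbits of $\LLLL$. Moving the origin changes $\delta$ by a translation, so it suffices to check this over the point of $M$ given by $K$ itself. A tangent vector there is a pair $(v,B)$ with $v\in V_{-1}$ and $B\in(V_{-1}\wedge V_0)\oplus\Lambda^2V_{-1}$. Up to signs, $\delta$, an element $\kappa\in K$, and an element $A\in\mathfrak{gl}(V_{-1})\subset\fp$ send it to
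\[
(v,0),\qquad(B\kappa\bmod K,\,0),\qquad(Av,[A,B]),
\]
respectively. Let $W\subset V_{-1}$ be the image of $BK$ modulo $K$. Then $B\in(W\wedge V_0)\oplus\Lambda^2W$. If $A$ is a projection of $V_{-1}$ with kernel $W$, then $[A,B]=0$ and $v-Av\in W$. This proves the claim.

The map $\Phi=\diff\pi(f):\XXX\to TM$ intertwines the actions of $\LLLL$. By the claim, after shrinking, there is $\sigma:\XXX\to\LLLL$ such that $\hat\sigma$ is $\Phi$-related to the lift of $\delta$. This means that $\hat\sigma$ projects to $\delta$ and that $[\hat\sigma,f]\in\GGG$. So $\hat\sigma$ is a symmetry. By Lemma~\ref{lem:finite}(i), $[v,\hat\sigma]=v$ for all $v\in V$, which is impossible in $\fe(p,q)$.

\medskip\noindent\emph{Step 2: under (a) or (b), $N=0$.}
Let $\fk=\fk_\xi\subset\so(V)$ be the algebra of linear parts of $\fl=\fl_\xi$. It is isomorphic to $\fl/N$, it preserves the flag $F\subset E$, and
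\begin{equation}\label{eq:count}
r+\codim\fk=\dim\LLLL(\xi)\leq\dim\XXX\leq2n-1.
\end{equation}
Suppose that $N\neq0$. By Lemma~\ref{lem:NK}, $2\leq s<r\leq n-1$. If $Q$ is definite, then $\codim\fk\geq r(n-r)+s(r-s)$ and $s(r-s)\geq r-1$. The left-hand side of \eqref{eq:count} is then at least $r(n+2-r)-1\geq3n-4>2n-1$, a contradiction.

Now let $n\geq9$, and let $i\leq j$ be the two numbers $\min(s,n-s)$ and $\min(r,n-r)$. Note that $j\geq2$. The closure of the $SO(n,\mathbb{C})$-orbit of the complexified flag contains a flag fixed by a Borel subgroup. A subspace fixed by a Borel subgroup is null or is the orthogonal of a null subspace, and the fixed null subspaces of different dimensions are nested. The orbit of the fixed flag therefore has dimension $d(j)+i(j-i)$, and
\begin{equation}\label{eq:flag}
r+d(j)+i(j-i)\leq r+\codim\fk\leq2n-1 .
\end{equation}
If equality holds throughout, then the two orbits coincide, $\fk$ is the whole stabiliser of the flag, and $\LLLL$ is transitive.

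Let $i<j$. If $j=2$, then $r=n-1$, and \eqref{eq:flag} gives $n\leq6$. If $j\geq3$, then $r\geq j$ and $i(j-i)\geq j-1$ give $(j-2)n\leq3j(j-1)/2$. Since $n\geq\max(9,2j)$, we get $(n,j)=(9,3)$, $(9,4)$ or $(10,5)$, with equality in all the estimates. So $r=j$ and, as $i=s\geq2$, also $s=j-1$.

Let $i=j$. Then $s=j=n-r$ and $(j-1)n\leq3j(j+1)/2-1$. Since $n\geq\max(9,2j+1)$, we get $(n,s)=(9,4)$ or $(11,5)$. Here $\codim\fk\leq3s$, whereas by (F1) the stabiliser of a non-null $s$-plane has codimension at least $s(s+3)/2>3s$. So the $s$-planes $F$ and $N$ are maximal null subspaces. They are mutually orthogonal, hence equal.

Thus $r=s+1$, and we are in one of two situations:
\begin{itemize}
\item[(A)] $E$ is null, $\fk$ is the stabiliser of $F\subset E$, and $\LLLL$ is transitive;
\item[(B)] $n=2s+1$ with $s\in\{4,5\}$, the space $N=F$ is null, and $\fk$ has codimension at most $3s-d(s)\leq2$ in the stabiliser $\fp$ of $F$.
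\end{itemize}
We exclude both by constructing a map forbidden by Lemma~\ref{lem:NK}(iii).

We first choose a subalgebra $\fs\subset\fl$. In case (A), take $Z\in\fk$ with eigenspaces $V_2,\dots,V_{-2}$, indexed by their eigenvalues, which split the filtration $F\subset E\subset N\subset K\subset V$. Since $V_0\subset N\subset\fl$, we can lift $Z$ to an element of $\fl$, still denoted $Z$, that vanishes at a point $o\in V$. Put $\fs=\RR Z$. The eigenvalues of $Z$ on $\fk$ are non-negative, and $Z$ acts by $-2$ on $V/K$.

In case (B), the image of $\fl$ in $\mathfrak{gl}(F)$ contains $\mathfrak{sl}(F)$ by (F3). By Levi's theorem, $\mathfrak{sl}(F)$ lifts to a subalgebra $\fs\subset\fl$. The irreducible constituents of the $\fs$-module $\fp$ are $\mathfrak{sl}(F)$, $\RR$, $F$ and $\Lambda^2F$. As $s\geq4$, none of them is isomorphic to $V/K\cong F^*$.

In both cases (F2) shows that $\fl$ has a fixed point in $V/K$. It is unique, since $\fs$ has no invariant vector in $V/K$. So $\fl_\xi$ preserves a unique affine subspace $P_\xi\subset V$ with direction $K_\xi$. For $x\in P_\xi$, choose a section $\sigma$ of $P$ with $\sigma(\xi)=x$ and put
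\[
\beta_x=\diff\sigma|_{\DDD(\xi)}\bmod K_\xi\ \in\ \Hom(\DDD(\xi),V/K_\xi).
\]
By Lemma~\ref{lem:NK}(i), $\beta_x$ depends only on $x$ modulo $N_\xi$. Thus $x\mapsto\beta_x$ is an $\fl$-equivariant affine map on the affine line $P_\xi/N_\xi$. By Lemma~\ref{lem:NK}(ii) it is non-constant after shrinking. We show that it has a zero.

In case (A) we have $o\in P_\xi$, and $\beta_o$ commutes with $Z$. So $\beta_o=0$ unless $-2$ is an eigenvalue of $Z$ on $\DDD(\xi)$. Let $\eta\in\DDD(\xi)$ satisfy $Z\cdot\eta=-2\eta$. Then $\eta\in\GGG(\xi)$. Take $o$ as origin. By transitivity, and since $\dim V_{-1}=1$, we can write $\eta=(A+v)(\xi)$ with $A\in V_{-2}\wedge V_0$ and $v\in V_{-2}$. By equivariance, the derivative of $N$ along $\eta$ is induced by $\pm A$. So $AN\subset K$ by Lemma~\ref{lem:NK}(i). Hence $AV_0\subset V_{-2}\cap K=0$, which gives $A=0$. Then $v\in V_{-2}\cap K=0$, and $\eta=0$.

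In case (B), the simple algebra $\fs$ acts trivially on the line $P_\xi/N_\xi$, so every $\beta_x$ lies in $\Hom_\fs(\DDD(\xi),F^*)$. The module $F^*$ occurs exactly twice in $T_\xi\XXX$: once in $V/N$, and once in $\so(V)/\fp\cong F^*\oplus\Lambda^2F^*$. It occurs in $T_\xi\XXX/\GGG(\xi)$, which contains $V/K$, and $\DDD(\xi)/\GGG(\xi)$ is a trivial module. So $\dim\Hom_\fs(\DDD(\xi),F^*)\leq1$, and a non-constant affine map from a line into this space has a zero.

The zero is unique, so it defines a smooth equivariant field of affine subspaces with direction $N$. Any section $x$ of this field satisfies $\diff x(\DDD)\subset K$. Equivariance under translations gives $\diff x(v)-v\in N$ for $v\in V$. This contradicts Lemma~\ref{lem:NK}(iii).

From now on $N=0$. So $\fl\cong\fk$, and $\codim\fk\leq n-1$ by \eqref{eq:count}.

\medskip\noindent\emph{Step 3: $\fk$ preserves a line.}
Suppose that $\fk_\xi$ is irreducible on $V$ at some point. By compactness of the Grassmannians, it is so on an open set. There $K=0$, so $m\leq n-1$. An irreducible linear Lie algebra is reductive, and its non-zero central elements are invertible. Applying (F2) to a central element, or to $\fl$ itself if it is semisimple, we see that $\fl_\xi$ has a fixed point $x(\xi)\in V$. This point is unique, so $x$ is equivariant. The submodule $\diff x(\GGG)$ has dimension less than $n$, so it is zero. The submodule $\diff x(\DDD)$ then has dimension at most $1$, so it is zero too. This contradicts Lemma~\ref{lem:finite}(ii).

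Hence each $\fk_\xi$ preserves a subspace of some dimension $j$ with $1\leq j\leq n/2$ (pass to the orthogonal if necessary). Suppose that $j\geq2$. If $Q$ is definite, then $\codim\fk\geq j(n-j)\geq n$. If $n\geq9$, then $\codim\fk\geq d(j)\geq n$. Indeed, $d$ is concave, $d(2)=2n-7$, $d(n/2)=n(n-2)/8\geq n$ for $n\geq10$, and $d(4)=10$ for $n=9$. So $j=1$.

\medskip\noindent\emph{Step 4: some $\fk_\xi$ preserves a non-null line.}
Let the line be $\RR e$, with $Q(e)=\varepsilon=\pm1$, and put $U=e^\perp$. The stabiliser $\so(U)$ has codimension $n-1$. So $\fk=\so(U)$, and $\LLLL$ is transitive near $\xi$. Since $n\geq4$, the algebra $\so(U)$ is semisimple and $U$ is absolutely irreducible. By (F2) we may assume that $\fl$ fixes the origin. Then $\XXX$ is locally the homogeneous space $V\times S^\varepsilon$, with $\xi=(0,e)$ and $T_\xi\XXX=(\RR e\oplus U)\oplus U$.

As $s\geq2$, we have $K\subset\RR w$. The modules $\DDD(\xi)$ and $\GGG(\xi)$ have the same $U$-isotypic part. This part is not contained in $\ker\diff w$, since otherwise $\diff w(\DDD)=0$ by homogeneity. It does not contain the first copy of $U$, since $K_\xi\subset\RR e$. By Schur's lemma it is the graph $\{\diff x=c\,\diff w\}$ for some $c\in\RR$. The equivariant map $\tilde x=x-cw$ therefore satisfies $\diff\tilde x(\DDD)\subset\RR w$, at $\xi$ and hence near $\xi$. Lemma~\ref{lem:NK}(iii) excludes $K=\RR w$. So $K=0$ and $\GGG=\ker\diff\tilde x$, as required.

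\medskip\noindent\emph{Step 5: every $\fk_\xi$ preserves a null line $\ell_\xi$.}
Here $n\geq9$. Write $V=\RR e_+\oplus U\oplus\RR e_-$, where $e_\pm$ are null, $\ell=\RR e_+$, and $U=\{e_+,e_-\}^\perp$. Then
\[
\so(V)=U_-\oplus\RR Z\oplus\so(U)\oplus U_+,\qquad U_\pm=e_\pm\wedge U,\quad Ze_\pm=\pm e_\pm,\quad ZU=0 .
\]
The algebra $\fk$ has codimension at most $1$ in the stabiliser $\RR Z\oplus\so(U)\oplus U_+$ of $\ell$. It contains $\so(U)$ by (F3), and then $U_+$ by irreducibility. So $\fl'=[\fl,\fl]\cong\so(U)\ltimes U_+$. The $\fl'$-submodules of $V$ are $0$, $\ell$, $\ell^\perp$ and $V$. Hence $\ell_\xi$ is unique, and $K\subset\ell$ because $s\geq2$.

Choose an origin fixed by $\so(U)\subset\fl'$. By Schur's lemma, the evaluation $U_+\to V$ at the origin is a multiple of $A\mapsto Ae_-$, so it vanishes once we move the origin along $e_-$. The fixed points of $\fl'$ thus form an affine line $\Lambda_\xi$ with direction $\ell$. With the origin on $\Lambda_\xi$, we have
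\[
T_\xi\XXX=U(\xi)\oplus U_-(\xi)\oplus T_0,
\]
where the first two summands are copies of $U$ and $\so(U)$ acts trivially on $T_0$.

The equivariant map $\xi\mapsto\ell_\xi$ is not locally constant. Its differential takes values in a module isomorphic to $U$, so it kills $T_0$. By Lemma~\ref{lem:finite}(ii), after shrinking, $\DDD(\xi)\not\subset T_0$. The common $U$-isotypic part of $\DDD(\xi)$ and $\GGG(\xi)$ is thus non-zero, and it does not contain $U(\xi)$. So it is the graph over $U_-(\xi)$ of a multiple of $A(\xi)\mapsto(Ae_+)(\xi)$. Consequently, there is exactly one choice of origin $x(\xi)\in\Lambda_\xi$ for which $U_-(\xi)\subset\GGG(\xi)$. For this choice also $Z(\xi)\in\GGG(\xi)$, since $Z\in[U_+,U_-]$. Thus $x(\xi)$ is the unique point of $\Lambda_\xi$ such that all Killing fields vanishing at it are tangent to $\GGG$ at $\xi$. This description shows that $x$ is smooth and equivariant.

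The differential $\diff x$ kills $U_-(\xi)$ and $Z(\xi)$. So $\diff x(\DDD)$ is an $\fl'$-submodule of $V$ on which $\so(U)$ acts trivially, which means that $\diff x(\DDD)\subset\ell$. By Lemma~\ref{lem:NK}(iii), after shrinking, $K=0$ and $\diff x(\DDD)=\ell$.

Suppose that $Z(\xi)=0$, that is, $Z\in\fl$. The eigenvalues of $Z$ on $T_\xi\XXX/V(\xi)$ belong to $\{-1,0\}$. As $\GGG(\xi)$ embeds in this quotient, the same is true on $\DDD(\xi)$. This is impossible, because $Z$ acts by $1$ on $\ell=\diff x(\DDD)$. So $U_-(\xi)\oplus\RR Z(\xi)$ has dimension $n-1$. It lies in both $\GGG(\xi)$ and $\ker\diff x$, each of which has dimension at most $n-1$. Hence $\GGG=\ker\diff x$ and $K=0$, as required.

\medskip\noindent\emph{Step 6: conclusion.}
By Steps 1--5 and Lemma~\ref{lem:recognise}, $\Sigma$ is locally equivalent to a null-form on an open dense set. Hence $\dim\XXX=2n-1$, $m=n-1$, and $\GGG$ is involutive everywhere by continuity. A local equivalence with a null-form identifies the symmetry algebras and their nilradicals, so it implies \eqref{eq:T} by Lemma~\ref{lem:model}. Conversely, \eqref{eq:T} at $\xi_0$ now gives $K=0$ near $\xi_0$, and Lemma~\ref{lem:recognise} applies there.
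\end{proof}

The parabolic null-form is not covered by Theorem~\ref{thm:main}. With a single input, however, transversality can be removed for every almost abelian algebra. Normal forms for transitive almost abelian algebras appear in \citep{SR23}. The point of the next theorem is that nothing is assumed about the action.

\begin{theorem}[Single-input systems]\label{thm:single}
Let $\Sigma$ be a single-input system on a manifold of dimension at most $n+1$, where $n\geq2$. Suppose that it has symmetry algebra $\LLLL=I\oplus\RR a$, where $I\cong\RR^n$ is an abelian ideal, and put $Av=[v,a]$ for $v\in I$. Then $\dim\XXX=n+1$ and $A$ has a cyclic vector $b$. On an open dense set, \eqref{eq:T} holds and $\Sigma$ is locally feedback equivalent to
\[
\dot x=e^{tA}b,\qquad\dot t=u,\qquad(x,t)\in\RR^n\times\RR .
\]
Up to equivalence, this germ depends neither on $b$ nor on the base point.
\end{theorem}

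\begin{proof}
Suppose that $K\neq0$ on an open set. Then $N\neq K$ by Lemma~\ref{lem:NK}(ii), so $\GGG(\xi)\subset I(\xi)$. Choose coordinates $(x,y)$ in which $r$ elements of $I$ are $\partial_{x_1},\dots,\partial_{x_r}$. Since these are symmetries, $\GGG$ is spanned by a field $\kappa(y)\partial_x$, and $f$ projects to a field $\bar f$ on the $y$-space. If $\bar f\equiv0$ (in particular, if there are no coordinates $y$), then $\kappa(y)\partial_x$ is a symmetry, against Lemma~\ref{lem:finite}(i). Otherwise we rectify $\bar f$, and Lemma~\ref{lem:finite}(ii) shows that $y$ is scalar. Then $\sigma(y)\partial_x$ is a symmetry whenever $\sigma'(y)\in\RR\kappa(y)$, against $\dim\LLLL<\infty$.

So, after shrinking, $K=0$. Hence $\dim\XXX=n+1$ and \eqref{eq:T} holds. As in \citep{SR22}, there are coordinates $(x,t)$ in which $I$ consists of the translations in $x$, the field $\partial_t$ spans $\GGG$, and $f=w(t)\partial_x$ modulo $\GGG$. Modulo $I$ we have $a=Ax\,\partial_x+\lambda(t)\partial_t$, and $[a,f]\in\GGG$ reads $\lambda w'=Aw$.

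By Lemma~\ref{lem:finite}(ii), the values of $w$ on any interval span $\RR^n$. If $\lambda$ vanished on an interval, we would get $A=0$ and $a\in I$. So, after shrinking and changing $t$, we have $\lambda=1$. Then $w=e^{tA}b$, and $b$ is cyclic. Any two cyclic vectors are related by an invertible matrix commuting with $A$, and a shift of $t$ only changes $b$.
\end{proof}

For $A=\mathrm{diag}(2,1)$ we obtain $\Sigma_P$ away from its equilibria. So each of the three conic null-forms is generically determined by its abstract symmetry algebra. More generally, every solvable $3$-dimensional Lie algebra has a $2$-dimensional abelian ideal. It is therefore the symmetry algebra of at most one generic germ of a single-input system with three states.

We now show that $n=3$ is a true exception in Theorem~\ref{thm:main}, in every signature and even under \eqref{eq:T}. Define the cross product on $V=\RR^3$ by $\langle v_1\times v_2,v_3\rangle=\det(v_1,v_2,v_3)$. The control distributions below are $(2,3,5)$ distributions with a multiply transitive symmetry algebra, a class whose study goes back to \citet{Ca}; see \citep{Wi} for the real classification.

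\begin{proposition}\label{prop:three}
Let $p+q=3$ and fix $\varepsilon$. For $c\geq0$, the systems
\[
\dot x=w+c\,w\times u,\qquad\dot w=u,\qquad u\in T_wS^\varepsilon,
\]
on $V\times S^\varepsilon$ all have the symmetry algebra of Lemma~\ref{lem:model} and satisfy \eqref{eq:T}. No two of them are locally feedback equivalent.
\end{proposition}

\begin{proof}
Here $f=w\partial_x$ and $\GGG=\ker\theta$, where $\theta=\diff x-c\,w\times\diff w$. Clearly the fields of Lemma~\ref{lem:model} are symmetries, and \eqref{eq:T} holds. Let $c>0$, and let $g_i$ be sections of $\GGG$ with $g_i(w)=u_i$. Then $\theta([g_1,g_2])=2c\,u_1\times u_2\in\RR w$ and $\theta([g_i,f])=u_i$. So $\GGG+[\GGG,\GGG]=\DDD$, and $\GGG$ has growth vector $(2,3,5)$.

We use the following result \citep{Ta,Ya}. Any Lie algebra $\mathfrak{a}$ of germs at $\xi$ of symmetries of a $(2,3,5)$ distribution is filtered. The associated graded algebra $\bigoplus\mathfrak{a}_i$ has the same dimension, and embeds in the split simple Lie algebra $\mathfrak{t}_{-3}\oplus\dots\oplus\mathfrak{t}_3$ of type $G_2$. Here $\mathfrak{t}_{-1}=\GGG(\xi)$, $\mathfrak{t}_0=\mathfrak{gl}(\mathfrak{t}_{-1})$, and $\mathfrak{a}_0$ is the image of the isotropy algebra. No non-zero element of non-negative degree commutes with $\mathfrak{t}_{-1}$.

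Let $\mathfrak{a}$ consist of all germs of symmetries of our system. It is transitive, so $\mathfrak{a}_{-1}=\mathfrak{t}_{-1}$. The isotropy acts trivially on $\DDD/\GGG\cong\Lambda^2\GGG$, so $\mathfrak{a}_0\subset\mathfrak{sl}_2$. This subalgebra is orthogonal to the grading element $H$ for the Killing form $B$. For $y\in\mathfrak{a}_1$ and $z\in\mathfrak{t}_{-1}$ we get $B(y,z)=B([H,y],z)=B(H,[y,z])=0$. So $\mathfrak{a}_1=0$, and hence $\mathfrak{a}_i=0$ for all $i>0$. Thus the isotropy embeds in $\mathfrak{sl}_2$.

Let $J$ span the isotropy of $\fe(p,q)$. Its eigenvalues on $V$ are $0,\pm\mu$, with $\mu\neq0$, and those on $\GGG(\xi)$ are $\pm\mu$. The $J$-module $\mathfrak{a}/\fe(p,q)$ embeds in $\mathfrak{sl}_2/\RR J$, where the eigenvalues are $\pm2\mu$. But $\mathfrak{a}/\fe(p,q)$ is also an $\so(V)$-module of dimension at most $2$, so the eigenvalues of $J$ on it belong to $\{0,\pm\mu/2\}$. Therefore $\mathfrak{a}=\fe(p,q)$.

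Finally, a local equivalence $\phi$ between the systems with parameters $c$ and $\tilde c$ induces a linear automorphism $L$ of $I=V$. The form $\theta$ is the projection onto $I$ along $\GGG$, so $\phi^*\tilde\theta=L\theta$. Evaluating on $f$ gives $w\circ\phi=Lw$, so $L$ is an isometry. Comparing the differentials of the two forms gives $\tilde c=\pm c$.
\end{proof}

For paraboloids, the algebra together with \eqref{eq:T} is insufficient in every dimension $n=m+1\geq3$. In the next statement, $c=0$ gives the paraboloid null-form.

\begin{proposition}\label{prop:parab}
Let $Q$ be a non-degenerate quadratic form on $\RR^m$, $m\geq2$. On a connected open set where $Q(w)>0$, write $w=\rho e$ with $\rho>0$ and $Q(e)=1$. For $c=0$ and $c=1$, the systems
\[
\dot y=w+c\,\langle e,u\rangle e,\qquad\dot z=Q(w),\qquad\dot w=u,\qquad y,u\in\RR^m,\ z\in\RR,
\]
have the same symmetry algebra. It is spanned by the translations in $(y,z)$, the simultaneous rotations of $y$ and $w$, and $y\partial_y+2z\partial_z+w\partial_w$. In both systems the ideal of translations satisfies \eqref{eq:T}, but the two systems are not locally feedback equivalent.
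\end{proposition}

\begin{proof}
The listed fields are symmetries of both systems, and \eqref{eq:T} is clear. Let $v$ be any local symmetry, and put $b=v(y)$ and $\zeta=v(z)$. Subscripts denote partial derivatives.

If $c=0$, then $b$ and $\zeta$ depend on $(y,z)$ only. Moreover, $v(w)=b_yw+Q(w)b_z$ and $2\langle w,v(w)\rangle=\zeta_yw+\zeta_zQ(w)$. Comparing degrees in $w$, we find that $\zeta_y=0$, $b_z=0$, and $b_y-\frac12\zeta_z\mathrm{Id}$ is skew. Taking the trace shows that $\zeta_z$ is constant.

If $c=1$, then $\GGG$ is spanned by the $e$-directions and $g_0=\partial_\rho+e\partial_y$. Its iterated brackets span $\ker\diff z$. So $\GGG$ is not involutive, which proves the inequivalence, and $\zeta=\zeta(z)$. The $z$-component of $[v,f]$ gives $v(\rho)=\frac12\rho\zeta'$. Hence $v$ preserves $\GGG\cap\ker\diff\rho$, and $b$ does not depend on $e$. Applying $\diff y-e\,\diff\rho$ to $[v,g_0]$ and to $[v,f]$ gives
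\[
v(e)=b_\rho+b_ye-\tfrac12\zeta'e,\qquad b_\rho-\rho b_z+\tfrac12\rho^2\zeta''e=0 .
\]
The second equation yields $\zeta''=0$ and $b_\rho=\rho b_z$. By the first, the polynomial $\langle e,b_\rho\rangle+\langle e,b_ye-\frac12\zeta'e\rangle$ vanishes on an open piece of the irreducible quadric $Q(e)=1$. It is thus a constant multiple of $Q(e)-1$. Having no constant term, it is zero. So $b_\rho=b_z=0$, and $b_y-\frac12\zeta'\mathrm{Id}$ is skew.

In both cases $\zeta$ is affine in $z$, the field $b(y)-\frac12\zeta'y$ is a Killing field, and $v(w)=b_yw$. So $v$ is a combination of the listed fields.
\end{proof}

\section{Conclusions}\label{sec:concl}

Among control-affine systems with at most $2n-1$ states, the abstract algebra $\fe(p,q)$ determines the null-forms $\Sigma^\pm_{p,q}$ at generic points if $pq=0$ and $n\neq3$, or if $n=2$ or $n\geq9$. It does so for all $(p,q)$ if $\GGG$ is involutive of corank at most $n$.

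\citet{SR22} ask whether a transitive Lie algebra of vector fields determines, around a generic point, the control-affine system of which it is the symmetry algebra. If this is understood as uniqueness up to feedback equivalence, the answer is negative in general: in Proposition~\ref{prop:three}, one transitive algebra is the symmetry algebra of a continuum of inequivalent systems. By Theorem~\ref{thm:single}, the answer is positive for single-input systems with $n+1$ states and an almost abelian algebra of dimension $n+1$.

\paragraph{Problem.}
Does Theorem~\ref{thm:main} hold without assumption (c) when $pq\neq0$ and $4\leq n\leq8$?

\medskip\noindent
These are the only signatures that we leave undecided. In this range the dimension counts of Steps 2 and 3 allow further configurations of null subspaces, which we have not excluded.

\end{document}
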